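# Multi-Facility Location Games for Multi-Location Agents with Satisfaction: Tight Bounds on Free Riding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mechanisms that open $K\ge2$ facilities for $n\ge2$ agents in $[0,1]$. Each agent has arbitrarily many private locations and pays the total distance from them to their nearest facilities. Her satisfaction compares this cost with that of the best $k\le K$ facilities she could choose alone. A planner who knows the locations can satisfy everyone with $nk$ facilities. We show that no fixed number of facilities suffices for a strategy-proof mechanism, and we determine the shortfall. The largest expected satisfaction that a randomized mechanism, strategy-proof in expectation, can guarantee to every agent is
$$1-\Theta\Big(\frac1K\cdot\frac{n}{n+\log(K/k)}\Big).$$
Thus the reports improve on a fixed grid by more than a constant factor only when $K/k$ is exponential in $n$. The bound is attained by a mechanism built from the logarithmic scoring rule. For $K=k\ge3$, we show that the optimal approximation ratio is $1+\Theta(1/k)$, for both the social and the minimum satisfaction. Finally, in any metric space with more than $K$ points, no strategy-proof mechanism with $K$ facilities approximates the optimal social cost of *two* facilities within a factor independent of the number of locations. All lower bounds require sufficiently many locations per agent.

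**Keywords:** Facility location games · Multi-location agents · Satisfaction · Strategy-proof · Free riding

## 1 Introduction

In a facility location game, a planner places public facilities using locations reported by the people who will use them. No payments are allowed, so the placement rule alone has to make honest reporting optimal. Often one participant speaks for many locations, as a firm does for its branches or a district for its households.

Wang, Fang and Liu [22] evaluate such a multi-location agent by her *satisfaction*, which equals 1 at her ideal facility location and 0 at her worst. They study one facility and ask about several. With one facility, some dissatisfaction is unavoidable because the agents compete for it. With several, the conflict seems to disappear, since the planner can build one facility at the median of each agent.

This rule is not strategy-proof. If two agents have locations $(0,0,0)$ and $(0,0,1)$, both facilities go to 0. By reporting $(1,1,1)$, the second agent moves her own facility to 1 and rides free on the other. An agent with a single location has no such temptation.

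In this paper, we ask whether randomization and extra facilities can overcome free riding. We show that they cannot, even for two agents, and we determine up to a constant factor how much they help.

### 1.1 Related Work

Procaccia and Tennenholtz [19] introduced approximate mechanism design without money. They treated two facilities and multiple locations per agent as separate extensions of their basic model. We know of no earlier bounds for the combination of the two.

**Facility Location Games with Multiple Facilities.** For single-location agents, Lu et al. [15] gave a randomized 4-approximation of the social cost for two facilities in any metric space. On the line, Ma and Peng [17] and Jia [13] improved the ratio to $11/3$ and about $3.519$. Randomized strategy-proof mechanisms for three facilities on the line appear in [1,13], with ratio 6 in [13]. Fotakis and Tzamos [9] ruled out bounded ratios for deterministic anonymous mechanisms with three or more facilities. Escoffier et al. [8] considered almost as many facilities as agents.

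**Facility Location Games with Multi-Location Agents.** For one facility on the line, a median of the agents' medians is a 3-approximation of the social cost [7,19]. Lu, Wang and Zhou [16] studied randomized mechanisms. Yan and Chen [23] characterized deterministic, anonymous and efficient ones. Free riding of the kind above is also known in cache sharing [20].

**Facility Location Games with Satisfaction.** Mei et al. [18] introduced satisfaction for single-location agents, and Walsh [21] studied it with restricted facility sites. The closest work to ours is [22]. For the sum-variant satisfaction and one desirable facility, it gives 2-approximations of both the social and the minimum satisfaction.

**Strategy-Proof Rules for Linear Utilities.** Hylland [12] showed that unanimous strategy-proof lotteries on an unrestricted cardinal domain are random dictatorships. Barberà et al. [2] analyzed smooth rules through their derivatives. Chen and Wang [3,4] study the menus of unanimous two-agent rules as Minkowski summands of a strictly convex feasible set. Jia [14] bounds the responses of two agents by letting their reports approach each other.

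Theorem 1(a) below is a statement of this kind, and we claim no priority for the idea. In our setting the types form a cone, the range need not be strictly convex, and unanimity is not assumed. We therefore give a self-contained proof.

### 1.2 Our Results

A mechanism has *loss* $\eta$ if every agent always has expected satisfaction at least $1-\eta$. Table 1 lists our results, with UB and LB denoting upper and lower bounds. The lower bounds apply to all randomized strategy-proof mechanisms, for each fixed $n\ge2$, once the number of locations per agent is large enough.

**Table 1.** Results for $K\ge2$ facilities in $[0,1]$.

| Objective | Benchmark | UB | LB |
|---|---|---|---|
| Loss in minimum satisfaction | each agent's own best $k\le K$ facilities | $\dfrac{48n}{K(n+\ln(K/k))}$ (Corollary 1) | $\dfrac{n-1}{8K(n+3+\log_2(K/k))}$ (Theorem 3) |
| Ratio for social or minimum satisfaction | optimum, $K=k\ge3$ | $1+\dfrac1{k-1}$ (Theorem 4) | $1+\dfrac1{96k}$ (Theorem 4) |
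| Ratio for social cost | optimum with two facilities | none | unbounded (Theorem 5) |

The first row is our main result. Take two agents and the satisfaction of [22], which is the case $k=1$. Without incentives, two facilities give loss 0. With incentives, $K$ facilities give optimal loss $\Theta(1/(K\log K))$.

The last row separates our model from its two special cases. One facility with multi-location agents admits a constant ratio, and so do two facilities with single-location agents. Their combination admits none, however many extra facilities are opened.

Section 3 states the structure theorem behind the lower bounds. Section 4 proves the main result, and Section 5 treats approximation ratios.

## 2 Preliminaries

The set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has private locations $\mathbf x_i=(x_{i1},\dots,x_{i\omega_i})$ in $I=[0,1]$, and the number $\omega_i$ is public. A *placement* is a nonempty finite set $Y\subseteq I$. A mechanism with $K$ facilities maps each profile $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$ to a lottery over placements of size at most $K$.

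**Individual Objectives.** The cost of agent $i$ is
$$d(Y,\mathbf x_i)=\frac1{\omega_i}\sum_{l=1}^{\omega_i}\operatorname{dist}(x_{il},Y).$$
Dividing by $\omega_i$ changes neither her incentives nor her satisfaction. Let
$$\delta_k(\mathbf x_i)=\min_{|Y|\le k}d(Y,\mathbf x_i),\qquad \Delta(\mathbf x_i)=\max_Yd(Y,\mathbf x_i).$$
Her satisfaction relative to $k$ facilities is
$$s_k(Y,\mathbf x_i)=1-\frac{d(Y,\mathbf x_i)-\delta_k(\mathbf x_i)}{\Delta(\mathbf x_i)-\delta_k(\mathbf x_i)}.$$
For $k=1$ this is the sum-variant satisfaction of [22]. It may exceed 1 when $|Y|>k$.

The costs of $\{0\}$ and $\{1\}$ add up to 1, so $\frac12\le\Delta\le1$. The placement $\{\frac14,\frac34\}$ shows that $\delta_k\le\frac14$ for $k\ge2$. Hence $\Delta=\delta_k$ is possible only for $k=1$. In that case every placement costs at most $\delta_1$, and we set $s_1=1$.

For a lottery, cost and satisfaction mean their expectations. A mechanism is *strategy-proof* if no agent can lower her cost by misreporting, whatever the others report.

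**Social Objectives.** The social satisfaction is the sum of the agents' expected satisfactions. As in [22], the minimum satisfaction is the smallest of these expectations. The social cost is the expected value of $\sum_i\omega_i\,d(Y,\mathbf x_i)$. Approximation ratios are worst-case ratios over all profiles, written so that they are at least 1.

A mechanism has loss $\eta\ge0$ if its minimum satisfaction is at least $1-\eta$ on every profile. Let $\eta(n,k,K)$ be the infimum of the losses achievable by strategy-proof mechanisms with $K$ facilities for all $\omega_1,\dots,\omega_n$.

## 3 The Structure of Strategy-Proof Mechanisms

In this section, we pass to the limit of many locations and state the properties that every strategy-proof mechanism has in that limit. The section applies to any metric space.

### 3.1 From Mechanisms to Rules

Fix a set $X$ of $m\ge3$ points. A *type* is a vector in $C=\mathbb R^X_{\ge0}\setminus\{0\}$, and $e_x$ denotes the unit vector of $x\in X$. An agent whose locations lie in $X$ is represented by their empirical distribution $u$.

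A lottery matters only through its *cost vector* $c$, where $c_x=\mathbb E\operatorname{dist}(x,Y)$. The agent's cost is then $\langle u,c\rangle$. For any type, put $\delta_k(u)=\inf_{|Y|\le k}\sum_xu_x\operatorname{dist}(x,Y)$.

A *rule* is a bounded map $f:C^n\to\mathbb R_{\ge0}^X$ that is unchanged when an argument is multiplied by a positive number, and that satisfies
$$\langle u_i,f(u_i,\mathbf u_{-i})\rangle\le\langle u_i,f(u_i',\mathbf u_{-i})\rangle\qquad\text{for all }i,\ \mathbf u,\ u_i'.$$
It is *anonymous* if it is symmetric in its arguments.

A *guarantee* is an inequality $G(\mathbf u,c)\ge0$ between a profile of probability vectors and its outcome. We require $G$ to be continuous, symmetric in the agents and concave in $c$. For example, a mechanism with $K$ facilities satisfies the guarantee $\langle y,c\rangle\ge\delta_K(y)$ for each $y\in C$.

Throughout, $\operatorname{Lim}$ denotes the limit along a fixed free ultrafilter on the positive integers. It exists for every bounded sequence, is linear, preserves weak inequalities and extends the ordinary limit.

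**Proposition 1.** *Suppose that for infinitely many $\omega$ we have a strategy-proof mechanism for $n$ agents with $\omega$ locations each. Suppose also that their cost vectors on profiles in $X$ are uniformly bounded. Then some anonymous rule satisfies every guarantee common to these mechanisms.*

*Proof.* Permute the agents uniformly at random before running each mechanism. This makes it anonymous and preserves strategy-proofness and guarantees.

For each $u\in C$, fix tuples $u^\omega\in X^\omega$ whose empirical distributions tend to $u/\|u\|_1$. Let $f(\mathbf u)$ be the Lim, over the given values of $\omega$, of the cost vectors at $(u_1^\omega,\dots,u_n^\omega)$. All the required inequalities pass to the limit. ∎

### 3.2 Convexity of Regret

Let $f$ be a rule. Agents with a common type $y$ cannot gain by any joint misreport. To see this, restore their reports to $y$ one at a time. No step raises the cost of $y$. In particular, with $\varphi(y)=\langle y,f(y,\dots,y)\rangle$,
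$$\langle y,c\rangle\ge\varphi(y)\qquad\text{for every outcome }c\text{ of }f.\tag{1}$$

For $\emptyset\ne P\subsetneq N$, let $f_P(u,v)$ be the outcome when the agents in $P$ report $u$ and the others report $v$. Put
$$\psi_P(u\mid v)=\langle u,f_P(u,v)\rangle=\min_{u'}\langle u,f_P(u',v)\rangle.$$
The functions $\varphi$ and $\psi_P(\cdot\mid v)$ are concave, positively homogeneous and Lipschitz, uniformly in $v$.

A rule can behave exceptionally at ties, for instance when an indifferent dictator lets another agent decide. We remove such exceptions by perturbing all reports with the same random matrix.

Let $T_j$ be a random $m\times m$ matrix with a $C^\infty$ density. We take its support to be a compact set of invertible matrices with positive entries, within distance $1/j$ of the identity. Define
$$f_P^*(u,v)=\operatorname{Lim}_j\mathbb E\big[T_j^\top f_P(T_ju,T_jv)\big],\qquad \psi_P^*(u\mid v)=\langle u,f_P^*(u,v)\rangle.$$
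The expectations exist by Lemma 2 in the appendix. We use three properties of $f^*$.

- **(R1)** $f_P^*(u,v)=f_{N\setminus P}^*(v,u)$, and $\psi_P^*(u\mid v)\le\langle u,f_P^*(u',v)\rangle$ for all $u'$. The inequality holds because $\langle u,T^\top c\rangle=\langle Tu,c\rangle$.
- **(R2)** $\psi_P^*(u\mid v)=\operatorname{Lim}_j\mathbb E\,\psi_P(u\mid T_jv)$. This follows from the Lipschitz property.
- **(R3)** $f^*$ satisfies every guarantee that $f$ satisfies, including (1). This follows from uniform continuity and Jensen's inequality.

The *regret* of the group $P$ is
$$\rho_P(u\mid v)=\psi_P^*(u\mid v)-\varphi(u).$$
It is what type $u$ loses because the other agents report $v$ instead of $u$. It is nonnegative and homogeneous in $u$, and $\rho_P(v\mid v)=0$.

**Theorem 1.** *Let $f$ be a rule.*

*(a) For all $P$ and $v$, the function $\rho_P(\cdot\mid v)$ is convex on $C$.*

*(b) Suppose that $f$ is anonymous, and let $D(u\mid v)=\psi^*_{\{1\}}(u\mid v)-\psi^*_{N\setminus\{1\}}(u\mid v)$. Then $D(\cdot\mid v)-D(\cdot\mid v')$ is linear for all $v,v'\in C$.*

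The proof is in the appendix. By part (a), a rule that gives small regret to agents located at one point must give small regret to all agents. Part (b) compares a lone agent with a crowd. It is needed for the tight dependence on $n$.

## 4 Guaranteeing the Minimum Satisfaction

In this section, we determine $\eta(n,k,K)$ up to an absolute constant. We first give the mechanisms and then the lower bound.

### 4.1 Upper Bound

**Mechanism 1.** Open facilities at $\frac{2j-1}{2K}$ for $j=1,\dots,K$.

**Proposition 2.** *Mechanism 1 is strategy-proof and has loss $1/K$ for every $k$.*

*Proof.* The mechanism ignores the reports. Each agent's cost $d$ is at most $\min\{\frac1{2K},\Delta\}$. Hence $1-s_k\le d/\Delta\le1/K$. ∎

To do better, we start from a coarse grid and let any single agent raise the probability that a cell is refined. Each such request slightly lowers the refinement probability of *all* cells. This reduction serves as a price, and the logarithmic scoring rule [10] sets it so that truthful requests are optimal.

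Assume $K\ge6k$, and set
$$M=\lfloor K/3\rfloor,\qquad\beta=\frac1{n+\ln(M/k)},\qquad\gamma=n\beta,\qquad R=\lceil1/\gamma\rceil.$$
The *cells* are $J_j=[\frac{j-1}M,\frac jM]$ for $j=1,\dots,M$. To *refine* a cell is to open the $R-1$ points that divide it into $R$ equal parts.

Let $g(x)$ and $g'(x)$ be the distances from $x$ to the nearest multiple of $\frac1M$ and of $\frac1{RM}$, respectively. Agent $i$'s gain from refining $J_j$ is
$$b_{ij}=\frac1{\omega_i}\sum_{l:\,x_{il}\in J_j}\big(g(x_{il})-g'(x_{il})\big)\ge0.$$
Locations at cell boundaries contribute zero, so $B_i=\sum_jb_{ij}\le\frac1{2M}$. Let $w_{ij}=b_{ij}/B_i$, with $w_{ij}=0$ if $B_i=0$.

**Mechanism 2.** Given a profile $\mathbf x$, compute
$$t_j=\operatorname{med}\Big\{\frac1M,\ \max_iw_{ij},\ \frac1k\Big\},\qquad W=\sum_jt_j,\qquad q_j=\beta\big(\ln(Mt_j)+n+1-W\big).$$
Open all $M+1$ cell endpoints. Then refine a random set of at most $\lceil\sum_jq_j\rceil$ cells that contains each $J_j$ with probability $q_j$.

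**Theorem 2.** *For $K\ge6k$, Mechanism 2 is a strategy-proof mechanism with at most $K$ facilities and loss $6\gamma/M$.*

*Proof.* We first check feasibility. Since $\frac1M\le t_j\le\frac1M+\sum_iw_{ij}$, we have $1\le W\le n+1$. Together with $1\le Mt_j\le M/k$, this gives $0\le q_j\le1$.

The random set is obtained by systematic sampling. Lay half-open intervals of lengths $q_j$ end to end, draw $U$ uniformly from $[0,1)$, and select the intervals that meet $U+\mathbb Z$. By Jensen's inequality and $\ln W\le W-1$,
$$\sum_jq_j\le\beta M(\ln W+n+1-W)\le\gamma M.$$
Also $R-1<1/\gamma\le1+\ln M\le M$. So the number of facilities is strictly less than $M+1+(\gamma M+1)/\gamma\le3M+1$, and hence at most $K$.

Next we prove strategy-proofness. Each location is served within its own cell, so the cost of agent $i$ is
$$d_i=\frac1{\omega_i}\sum_lg'(x_{il})+\sum_jb_{ij}(1-q_j).\tag{2}$$
If $B_i=0$, her cost does not depend on the reports. Otherwise her true weights sum to 1, and she wants to maximize
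$$\sum_jw_{ij}q_j=\beta(\ln M+n+1)+\beta\sum_j(w_{ij}\ln t_j-t_j).$$
Whatever she reports, $t_j$ lies in the interval $[t_j^-,\frac1k]$, where $t_j^-=\operatorname{med}\{\frac1M,\max_{i'\ne i}w_{i'j},\frac1k\}$. The function $t\mapsto w_{ij}\ln t-t$ is maximized on this interval at the point nearest to $w_{ij}$. The truthful report produces this point for all $j$ simultaneously.

Finally, we bound the loss. If $w_{ij}>0$, then $t_j\ge\min\{w_{ij},\frac1k\}$ gives
$$1-q_j=\beta\Big(\ln\frac1{kt_j}+W-1\Big)\le\beta\Big(\ln^+\frac1{kw_{ij}}+n\Big),\tag{3}$$
where $\ln^+z=\max\{0,\ln z\}$.

Let $Y^*$ attain $\delta_k=\delta_k(\mathbf x_i)$. For each point of $Y^*$, mark one cell that contains it. Let $r_j$ be the distance from the index $j$ to the nearest marked index, and put $\pi_j=2^{-r_j}/k$. Then $\sum_j\pi_j\le3$. Since $\ln^+z\le z/e$,
$$\ln^+\frac1{kw_{ij}}\le r_j\ln2+\frac{\pi_j}{e\,w_{ij}}.$$
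A location $x\in J_j$ satisfies $r_j\le M\operatorname{dist}(x,Y^*)+1$ and $g(x)-g'(x)\le\frac1{2M}$. Hence $\sum_jb_{ij}r_j\le\frac{\delta_k}2+\frac1{2M}$, and
$$\sum_{j:\,w_{ij}>0}b_{ij}\ln^+\frac1{kw_{ij}}\le\Big(\frac{\delta_k}2+\frac1{2M}\Big)\ln2+\frac{3B_i}e\le\delta_k+\frac1M.$$
Combining this with (2) and (3), and using $\beta\le\gamma/2\le1$, we obtain
$$d_i\le\frac1{2RM}+\beta\Big(\delta_k+\frac1M+\frac n{2M}\Big)\le\delta_k+\frac{3\gamma}{2M}.$$

If $d_i\le\delta_k$, her satisfaction is at least 1. Otherwise $\delta_k<d_i\le\frac1{2M}\le\frac14$. Then $\Delta-\delta_k\ge\frac14$, and her satisfaction is at least $1-6\gamma/M$. ∎

### 4.2 Lower Bound

**Theorem 3.** *Let $n\ge2$, $K\ge2$, $1\le k\le K$, and*
$$\eta<\frac1{8K}\cdot\frac{n-1}{n+3+\log_2(K/k)}.$$
*For all sufficiently large $\omega$, no randomized strategy-proof mechanism with $K$ facilities has loss $\eta$ for $n$ agents with $\omega$ locations each.*

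We first show that one agent can noticeably harm a crowd located at a random point. We then let $n-1$ agents do so in turn. The first step uses the doubling argument known from approximately convex functions [5,6,11].

For nonempty $S\subseteq X$, let $u_S$ be the uniform distribution on $S$, and let $\nu=u_X$.

**Lemma 1.** *Let $m=k2^L\ge3$ with $L\ge1$, and let $f$ be an anonymous rule for a set $N$ of at least two agents. Assume that:*

1. *every outcome $c$ satisfies $\langle\nu,c\rangle\ge\Gamma$;*
2. *an agent of type $u_S$ with $|S|\le k$ has cost at most $\eta$ at every profile.*

*Then*
$$\sigma:=\sup_{v\in C}\ \frac1m\sum_{x\in X}\big(\psi_{N\setminus\{1\}}(e_x\mid v)-\varphi(e_x)\big)\ \ge\ \frac{\Gamma-\eta}{L+2}.$$

*Proof.* Write $P=N\setminus\{1\}$ and $\rho=\rho_P$. By (R2),
$$\frac1m\sum_x\rho(e_x\mid v)\le\sigma\qquad\text{for all }v.\tag{4}$$
Define the homogeneous function $\chi(u)=\varphi(u)+D(u\mid\nu)$. We claim that
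$$\chi(u+v)\le\chi(u)+\chi(v)+\rho(u\mid v)+\rho(v\mid u).\tag{5}$$
Let $c=f_P^*(u,v)=f^*_{\{1\}}(v,u)$. Using $\rho\ge0$ and then (R1), we get
$$\begin{aligned}\varphi(u+v)+D(u+v\mid u)&\le\psi^*_{\{1\}}(u+v\mid u)\le\langle u,c\rangle+\langle v,c\rangle\\&=\varphi(u)+\rho(u\mid v)+\varphi(v)+\rho(v\mid u)+D(v\mid u).\end{aligned}$$
Since $D(u\mid u)=0$, this is (5) with $\varphi+D(\cdot\mid u)$ in place of $\chi$. By Theorem 1(b), these two functions differ by a linear function. This proves (5).

For $l=0,\dots,L$, let $a_l$ be the mean of $\chi(u_S)$ over all sets $S$ of size $k2^l$. Then $a_L=\varphi(\nu)\ge\Gamma$. If $|S|=k$, then (R2) gives
$$\chi(u_S)=\psi^*_{\{1\}}(u_S\mid\nu)-\rho(u_S\mid\nu)\le\eta.$$
Hence $a_0\le\eta$.

For $l<L$, let $(S,S')$ be a uniformly random pair of disjoint sets of size $k2^l$. Since $u_{S\cup S'}=\frac12(u_S+u_{S'})$, inequality (5) gives
$$a_{l+1}-a_l\le\mathbb E\,\rho(u_S\mid u_{S'}).$$
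By Theorem 1(a), $\rho(u_S\mid u_{S'})$ is at most the mean of $\rho(e_x\mid u_{S'})$ over $x\in S$. Given $S'$, a random point of $S$ is uniform on $X\setminus S'$. So (4) and $\rho\ge0$ give $a_{l+1}-a_l\le\sigma/(1-2^{l-L})$. Summing over $l$,
$$\Gamma-\eta\le\sigma\sum_{j=1}^L\Big(1+\frac1{2^j-1}\Big)\le(L+2)\sigma.\qquad∎$$

We also need a simple estimate. Let $X_m=\{\frac{2j-1}{2m}:j=1,\dots,m\}$, and let $\nu$ be uniform on $X_m$. Then
$$\delta_K(\nu)\ge\frac1{4K}-\frac1{4m}.\tag{6}$$
Indeed, if $|Y|\le K$, the points within distance $t$ of $Y$ have measure at most $2Kt$. Hence $\int_0^1\operatorname{dist}(x,Y)\,dx\ge\frac1{4K}$. Rounding a uniform point of $[0,1]$ to $X_m$ moves it by $\frac1{4m}$ on average.

*Proof of Theorem 3.* Suppose that such mechanisms exist for infinitely many $\omega$. Let $L=\lceil\log_2(2K/k)\rceil$, $m=k2^L\ge2K$ and $X=X_m$.

Since $\Delta\le1$, loss $\eta$ implies that every agent's cost is at most $\delta_k+\eta$. By Proposition 1 and (6), there is an anonymous rule $f_1$ that satisfies the hypotheses of Lemma 1 with $\Gamma=\frac1{8K}$.

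Fix $\varepsilon>0$. For $j=1,\dots,n-1$, apply Lemma 1 to $f_j$ and choose a type $v_j$ that comes within $\varepsilon$ of the supremum. Let $f_{j+1}=f_j(v_j,\cdot)$. This is an anonymous rule for the remaining $n-j$ agents, and it inherits both hypotheses.

Let $\mu_j=\frac1m\sum_x\langle e_x,f_j(e_x,\dots,e_x)\rangle$. The choice of $v_j$ says that
$$\mu_{j+1}\ge\mu_j+\frac{\Gamma-\eta}{L+2}-\varepsilon.$$
We have $\mu_1\ge0$, and $\mu_n\le\eta$ by the second hypothesis. Letting $\varepsilon\to0$ gives $(L+2)\eta\ge(n-1)(\Gamma-\eta)$, that is,
$$\eta\ge\frac{n-1}{n+L+1}\,\Gamma.\tag{7}$$
Since $L\le2+\log_2(K/k)$, this contradicts the choice of $\eta$. ∎

**Corollary 1.** *For all $n\ge2$, $K\ge2$ and $1\le k\le K$,*
$$\frac{n-1}{8K\,(n+3+\log_2(K/k))}\ \le\ \eta(n,k,K)\ \le\ \frac{48\,n}{K\,(n+\ln(K/k))}.$$

*Proof.* The lower bound is Theorem 3.

If $K<6k$, then $n+\ln(K/k)\le2n$, and Proposition 2 gives the upper bound. If $K\ge6k$, then $M\ge K/4$ and $n+\ln(K/k)\le2(n+\ln(M/k))$, and Theorem 2 gives it. ∎

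## 5 Approximation Ratios

In this section, we compare mechanisms with the optimal placement for the whole profile. Both lower bounds use only part (a) of Theorem 1.

### 5.1 Social and Minimum Satisfaction

The direct extension of the model of [22] to $k$ facilities is the case $K=k$. Here no satisfaction exceeds 1.

**Theorem 4.** *Let $n\ge2$ and $K=k\ge3$. For each of the social and the minimum satisfaction, Mechanism 1 has approximation ratio at most $1+\frac1{k-1}$. For either objective, every randomized strategy-proof mechanism has ratio at least $1+\frac1{96k}$ when the number of locations per agent is unrestricted.*

*Proof.* The upper bound follows from Proposition 2.

Suppose that a mechanism has ratio $1+\varepsilon$, and let $X=X_{2k-2}$. Since $\Delta-\delta_k\ge\frac14$, the satisfactions and the optimal value are continuous in the types. The ratio is therefore a guarantee, and it passes to $f$ and $f^*$.

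Split $N$ into $P$ and $N\setminus P$, each of size at least $n/3$. Suppose that the types of the two groups are supported on at most $k$ points in total. Then the optimum gives everyone satisfaction 1, and each agent's cost is at most one minus her satisfaction. Under either objective, the cost of each agent is therefore at most $3\varepsilon$.

Now let $u$ and $v$ be uniform on two disjoint halves of $X$, each with $k-1$ points. The previous paragraph gives $\varphi(u)\le3\varepsilon$ and $\rho_P(e_x\mid v)\le3\varepsilon$ for all $x$. By Theorem 1(a), $\psi_P^*(u\mid v)\le6\varepsilon$. In the same way, $\psi^*_{N\setminus P}(v\mid u)\le6\varepsilon$.

Averaging these two inequalities and using (6), we get
$$6\varepsilon\ge\langle\nu,f_P^*(u,v)\rangle\ge\frac1{4k}-\frac1{8(k-1)}\ge\frac1{16k}.\qquad∎$$

### 5.2 Social Cost

**Theorem 5.** *Let $n\ge2$, $K\ge2$ and $\alpha\ge1$, and consider any metric space with more than $K$ points. For all sufficiently large $\omega$, the following holds for $n$ agents with $\omega$ locations each. Every randomized strategy-proof mechanism with $K$ facilities has a profile on which its social cost exceeds $\alpha$ times the optimal social cost of two facilities.*

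*Proof.* Suppose that the statement fails for infinitely many $\omega$. Let $X$ consist of $K+1$ points, and scale the metric so that $X$ has diameter 1.

On profiles in $X$, each agent has cost at most $\alpha n$. Hence some entry of the cost vector is at most $\alpha n$, and all entries are at most $\alpha n+1$. Proposition 1 and (R3) therefore apply. For all $P$ and all probability vectors $u,v$, they give
$$\langle u+v,f_P^*(u,v)\rangle\le\alpha n\,\delta_2(u+v),\qquad\delta_K(u)\le\varphi(u)\le\alpha\,\delta_2(u).\tag{8}$$

Fix $o\in X$. For a probability vector $y$ and $a\in(0,1)$, let $y^a=(1-a)e_o+ay$. Call $y$ *good* if $\varphi(y^a)=O(a^2)$ as $a\to0$. Each $e_x$ is good by (8).

We show that the midpoint of two good vectors $y$ and $z$ is good. Put $u=y^a$ and $v=z^a$, and fix $P$.

By (8), $\psi^*_{N\setminus P}(e_x\mid e_o)=0$ for all $x$. By Theorem 1(a), the regret $\rho_{N\setminus P}(\cdot\mid e_o)$ then vanishes identically. So the outcome $c=f_P^*(e_o,v)$ satisfies $\langle v,c\rangle=\varphi(v)$. Since $v_o\ge1-a$,
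$$(1-a)\,\psi_P^*(e_o\mid v)=(1-a)c_o\le\varphi(v).$$
Opening $o$ and $x$ shows that $\delta_2(e_x+v)\le a$. Hence $\psi_P^*(e_x\mid v)\le\alpha na$ for every $x$.

Applying Theorem 1(a) to $u=(1-a)e_o+a\sum_xy_xe_x$ gives
$$\psi_P^*(u\mid v)=\varphi(u)+\rho_P(u\mid v)\le\varphi(u)+\varphi(v)+\alpha na^2.$$
By symmetry, the same bound holds for $\psi^*_{N\setminus P}(v\mid u)$. By (1) and (R3),
$$\varphi\Big(\frac{u+v}2\Big)\le\Big\langle\frac{u+v}2,f_P^*(u,v)\Big\rangle\le\varphi(u)+\varphi(v)+\alpha na^2=O(a^2).$$

Taking finitely many midpoints, we obtain a good vector $y$ with full support. Under any placement of $K$ facilities, two points of $X$ share a nearest facility, so $\delta_K(y)>0$. But (8) gives $\varphi(y^a)\ge\delta_K(y^a)\ge a\,\delta_K(y)$, which is not $O(a^2)$. ∎

The assumption on the metric space cannot be weakened. If the space has at most $K$ points, a mechanism can open all of them.

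### 5.3 Discussions

The proof of (7) uses only that each agent's cost is at most $\delta_k+\eta$. For this additive measure, it also gives the exact leading constant when $K\to\infty$ and $n/\log K\to\infty$. Choose the least $L$ with $k2^L\ge K^2$. Then (6) and (7) give $\eta\ge(1-o(1))/(4K)$. This is matched without reading any reports. A randomly shifted grid of spacing $\frac1{K-2}$, together with the two endpoints, leaves every location at expected distance at most $\frac1{4(K-2)}$.

Inequality (7) also holds in any metric space, with $\Gamma=\delta_K(\nu)$. For example, take at least $4K$ points at mutual distance 1. Then $\Gamma\ge\frac12$, so even two agents suffer loss $\Omega(1/\log K)$.

Some condition on the number of locations is necessary in all our lower bounds. If $\sum_i\omega_i\le K$, then opening a facility at every reported location is strategy-proof and gives everyone cost 0.

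## 6 Conclusions and Future Work

We determined, up to an absolute constant, how much satisfaction a strategy-proof mechanism with several facilities can guarantee to multi-location agents on an interval. We also found the order of the optimal approximation ratios for satisfaction with $k\ge3$ facilities. For the social cost, we showed that no number of extra facilities gives a bounded ratio against two.

Several questions remain open. Our limit argument gives no explicit bound on the number of locations at which the lower bounds take effect, and we do not know whether the social cost has a finite ratio for each fixed $\omega$. Mechanism 2 is randomized, and it is open whether a deterministic mechanism can gain the logarithmic factor. It would also be interesting to find matching mechanisms in higher dimensions, and to treat the max-variant satisfaction of [22], where costs are not linear in the type.

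## References

1. Aziz, H., Mackenzie, S., Suzuki, M.: Anchoring for truthfulness: the random-anchor volume mechanism for multi-facility location. arXiv:2608.16550 (2026)
2. Barberà, S., Bogomolnaia, A., van der Stel, H.: Strategy-proof probabilistic rules for expected utility maximizers. Mathematical Social Sciences 35 (1998)
3. Chen, S., Wang, P.: Strategy-proof choice on strictly convex frontiers. arXiv:2609.26302 (2026)
4. Chen, S., Wang, P.: Truthful compromise and insurance on a sphere. arXiv:2611.17701 (2026)
5. Cholewa, P.W.: Remarks on the stability of functional equations. Aequationes Mathematicae 27 (1984)
6. Dilworth, S.J., Howard, R., Roberts, J.W.: Extremal approximately convex functions and the best constants in a theorem of Hyers and Ulam. Advances in Mathematics 172 (2002)
7. Dekel, O., Fischer, F., Procaccia, A.D.: Incentive compatible regression learning. Journal of Computer and System Sciences 76 (2010)
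8. Escoffier, B., Gourvès, L., Thang, N.K., Pascual, F., Spanjaard, O.: Strategy-proof mechanisms for facility location games with many facilities. In: ADT (2011)
9. Fotakis, D., Tzamos, C.: On the power of deterministic mechanisms for facility location games. ACM Transactions on Economics and Computation 2 (2014)
10. Good, I.J.: Rational decisions. Journal of the Royal Statistical Society B 14 (1952)
11. Hyers, D.H., Ulam, S.M.: Approximately convex functions. Proceedings of the AMS 3 (1952)
12. Hylland, A.: Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript (1980)
13. Jia, J.: Product gap mechanisms for multi-facility location. arXiv:2608.19633 (2026)
14. Jia, J.: Strategyproof aggregation in Euclidean spaces: rigidity and median optimality. arXiv:2609.19394 (2026)
15. Lu, P., Sun, X., Wang, Y., Zhu, Z.A.: Asymptotically optimal strategy-proof mechanisms for two-facility games. In: EC (2010)
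16. Lu, P., Wang, Y., Zhou, Y.: Tighter bounds for facility games. In: WINE (2009)
17. Ma, M., Peng, B.: Breaking the 4-approximation barrier in strategyproof two-facility location. arXiv:2608.09061 (2026)
18. Mei, L., Li, M., Ye, D., Zhang, G.: Facility location games with distinct desires. Discrete Applied Mathematics 264 (2019)
19. Procaccia, A.D., Tennenholtz, M.: Approximate mechanism design without money. In: EC (2009)
20. Pu, Q., Li, H., Zaharia, M., Ghodsi, A., Stoica, I.: FairRide: near-optimal, fair cache sharing. In: NSDI (2016)
21. Walsh, T.: Strategy proof mechanisms for facility location at limited locations. arXiv:2009.07982 (2020)
22. Wang, H., Fang, Q., Liu, W.: Facility location games for multi-location agents with satisfaction. arXiv:2512.22873 (2025)
23. Yan, X., Chen, Y.: Strategyproof facility location mechanisms with richer action spaces. arXiv:2002.07889 (2020)

## A Appendix

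We prove Theorem 1. Fix one of the random matrices $T=T_j$, and let $p$ be its density. Let $\Omega$ be the set of $u\in\mathbb R^X$ such that $Tu$ has positive entries for every $T$ in the support of $p$. This is an open convex cone that contains $C$ and does not contain 0. In particular, two linearly dependent vectors of $\Omega$ are positive multiples of each other.

Partition the agents into $\ell$ groups, and give all members of each group the same type. We then regard $f$ as a function of $\ell$ types. By Section 3.2, it is strategy-proof in each of them. For linearly independent $u_1,\dots,u_\ell\in\Omega$, define
$$F(u_1,\dots,u_\ell)=\mathbb E\big[T^\top f(Tu_1,\dots,Tu_\ell)\big].$$
Groups with proportional types are treated as one group. Wherever it is defined, $F$ inherits boundedness, scale invariance and the incentive inequalities for groups from $f$.

**Lemma 2.** *The map $f$ is Lebesgue measurable as a function of the groups' types on the open positive orthant, also when some of the types are held fixed in $C$. The map $F$ is well defined and $C^\infty$ on linearly independent tuples.*

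*Proof.* We use induction on the number of types that vary. With none, there is nothing to prove.

The function $\psi=\langle u_1,f\rangle$ is concave, and hence continuous, in $u_1$. By induction, it is measurable in the other variables. It is therefore jointly measurable. The vector $f$ is a supergradient of $\psi$ in $u_1$, so each coordinate of $f$ lies between the two corresponding one-sided partial derivatives of $\psi$. These derivatives are measurable, and they agree almost everywhere by concavity and Fubini's theorem. Hence $f$ is Lebesgue measurable.

Near an independent tuple, complete the columns $u_1,\dots,u_\ell$ to an invertible matrix $U$ by adding fixed columns. Substitute $S=TU$, and write $S_1,\dots,S_m$ for the columns of $S$. Then
$$F=|\det U|^{-m}\int(SU^{-1})^\top f(S_1,\dots,S_\ell)\,p(SU^{-1})\,dS,$$
where $f$ is extended by zero outside the positive orthant. The types now appear only in a smooth, compactly supported kernel. So we may differentiate under the integral. ∎

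In the next lemma, two groups have types $u$ and $v$. There may also be a third group with a fixed type $w$. If there is none, omit $w$ from the independence conditions. Write the outcome as $F(u,v)$, and let $A(u,v)$ and $B(u,v)$ be its Jacobians in $u$ and in $v$. Let $\Phi(z)=F(z,z)$, with Jacobian $\Phi'(z)$.

**Lemma 3.** *Let $u,v,w$ be linearly independent.*

*(i) $A$ is the Hessian of $u\mapsto\langle u,F(u,v)\rangle$. It is negative semidefinite, and $Au=0$. The corresponding statements hold for $B$ and $\Phi'$.*

*(ii) $A(u,v)$ is unchanged when $v$ is replaced by any $\lambda u+\mu v\in\Omega$ with $\mu>0$. The same holds for $B$ with the roles of $u$ and $v$ exchanged.*

*(iii) If $z,a,w$ are linearly independent, $t>0$ and $z\pm ta\in\Omega$, then*
$$A(z,z+ta)+B(z-ta,z)=\Phi'(z).$$

*Proof.* (i) Locally, $\langle u,F(u,v)\rangle=\min_{u'}\langle u,F(u',v)\rangle$. So this smooth function of $u$ is concave and has gradient $F(u,v)$. The identity $Au=0$ follows from scale invariance. The arguments for $B$ and $\Phi'$ are the same.

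(ii) Let $\Theta_{ijl}=\partial_{u_i}\partial_{v_j}F_l$, where the subscripts denote coordinates. By (i), $\Theta$ is symmetric in $(i,l)$ and in $(j,l)$. Hence it is symmetric in all three indices.

Differentiating $Au=0$ in $v$ and $Bv=0$ in $u$ gives
$$\sum_iu_i\Theta_{ijl}=0,\qquad\sum_jv_j\Theta_{ijl}=0.$$
By symmetry, the derivative of $A$ with respect to $v$ vanishes in every direction of $\operatorname{span}(u,v)$. This holds at every point of the convex set $\{\lambda u+\mu v:\mu>0\}\cap\Omega$, so $A(u,\cdot)$ is constant there.

(iii) For $y$ near $z$ and small $s>0$, put $\Phi_s(y)=F(y,y+sa)$. By (ii), its Jacobian is
$$A(y,y+sa)+B(y,y+sa)=A(y,y+ta)+B(y+sa-ta,\,y+sa).$$
As $s\to0$, this converges to $A(y,y+ta)+B(y-ta,y)$, uniformly near $z$. It therefore suffices to show that $\Phi_s\to\Phi$ pointwise.

Let $\phi(y)=\langle y,\Phi(y)\rangle$, so that $\nabla\phi=\Phi$. Let $c$ be a limit point of the bounded family $\Phi_s(y)$ as $s\to0$. The first group could report $y+sa$, so $\langle y,\Phi_s(y)\rangle\le\langle y,\Phi(y+sa)\rangle$. Hence $\langle y,c\rangle\le\phi(y)$.

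If both groups have type $y'$, no joint misreport helps them. Hence $\langle y',c\rangle\ge\phi(y')$ for all $y'$ near $y$. The function $y'\mapsto\langle y',c\rangle-\phi(y')$ thus has a local minimum at $y$. It follows that $c=\nabla\phi(y)=\Phi(y)$. ∎

**Proof of Theorem 1.** For $u,v\in\Omega$, let
$$\tilde\psi_P(u\mid v)=\langle u,F_P(u,v)\rangle,\qquad\tilde\varphi(u)=\langle u,F(u,\dots,u)\rangle,$$
where $F_P$ is defined from $F$ as $f_P$ is from $f$. Both functions are concave in $u$, and so continuous on $\Omega$. On $C$, their Lims over $j$ are $\psi_P^*$ and $\varphi$. Convexity and linearity pass to pointwise limits, so it suffices to prove both parts for $\tilde\psi_P$ and $\tilde\varphi$.

We use the following fact twice. A continuous function on $\Omega$ is convex if it is smooth with a positive semidefinite Hessian outside finitely many lines. Indeed, since $m\ge3$, every segment in $\Omega$ is a limit of segments that miss those lines.

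Fix $z\in\Omega$, and let $Q$ be the Hessian of $\tilde\varphi$ at $z$. For $a$ not parallel to $z$, let $h_P(a)$ be the Hessian of $\tilde\psi_P(\cdot\mid z+ta)$ at $z$, where $t>0$ and $z+ta\in\Omega$. By Lemma 3, it does not depend on $t$, and
$$h_P(a)\preceq0,\qquad h_P(a)+h_{N\setminus P}(-a)=Q.\tag{9}$$

*Part (a).* Suppose that $z$ is not parallel to $v$. The Hessian of $\tilde\psi_P(\cdot\mid v)-\tilde\varphi$ at $z$ is
$$h_P(v-z)-Q=-h_{N\setminus P}(z-v)\succeq0.$$
So this function is convex.

*Part (b).* Let $z,a,b$ be linearly independent, and define
$$E(P)=h_P(a)+h_P(-a)-h_P(b)-h_P(-b).$$
By (9), $E(P)+E(N\setminus P)=0$. We claim that every partition of $N$ into three nonempty groups satisfies
$$E(P_1)+E(P_2)+E(P_3)=0.\tag{10}$$

Fix a small $t>0$. Consider the profile in which group $P_i$ has type $z+t\xi_i$. Let $H(\xi_1,\xi_2,\xi_3)$ be the Jacobian of $F$ at this profile with respect to the common type of the groups with $\xi_i=0$. Write $h_i=h_{P_i}$.

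Apply Lemma 3(iii) to each pair of groups, with the third group fixed, and then apply (9):
$$\begin{aligned}H(0,a,b)+H(-a,0,b)&=H(0,0,b)=Q-h_3(-b),\\H(-a,0,b)+H(-a,-b,0)&=H(-a,0,0)=Q-h_1(a),\\H(0,-b,a)+H(-a,-b,0)&=H(0,-b,0)=Q-h_2(b).\end{aligned}$$
Adding the first and third equations and subtracting the second gives
$$H(0,a,b)+H(0,-b,a)=Q+h_1(a)-h_2(b)-h_3(-b).$$
Write this identity for the four pairs $(a,b)$, $(-b,a)$, $(-a,-b)$ and $(b,-a)$. Add the four equations with signs $+,-,+,-$. The left sides cancel, and the right sides add up to $E(P_1)+E(P_2)+E(P_3)$. This proves (10).

It follows that $E(P_1\cup P_2)=E(P_1)+E(P_2)$ whenever $P_1$ and $P_2$ are disjoint and their union is not $N$. By anonymity, all the $E(\{i\})$ are equal. Therefore
$$0=E(\{1\})+E(N\setminus\{1\})=n\,E(\{1\}).$$
For $n=2$, this step does not need (10).

Thus $h_{\{1\}}(a)+h_{\{1\}}(-a)$ is unchanged when $a$ is replaced by any $b$ such that $z,a,b$ are independent. Since $m\ge3$, any two directions can be compared with a common third one. So this sum is the same for all $a$ not parallel to $z$.

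Let $\tilde D=\tilde\psi_{\{1\}}-\tilde\psi_{N\setminus\{1\}}$, and let $v$ not be parallel to $z$. With $a=v-z$, equation (9) shows that the Hessian of $\tilde D(\cdot\mid v)$ at $z$ is
$$h_{\{1\}}(a)-h_{N\setminus\{1\}}(a)=h_{\{1\}}(a)+h_{\{1\}}(-a)-Q.$$
This does not depend on $v$. Hence $\tilde D(\cdot\mid v)-\tilde D(\cdot\mid v')$ has zero Hessian outside two lines, so it is both convex and concave. It is also positively homogeneous, and therefore linear. ∎
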